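# THE LIMITS OF PROPORTIONAL LOAD BALANCING UNDER ROUTE BIAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The processor-sharing load balancer of Anselmi and Walton drives a proportionally fair network to the multipath optimum. Working in their fluid model, we show that this convergence has no approximate version that holds uniformly over networks. For every $a>1$ and $\delta>0$ we construct a weighted proportionally fair network, with weights in $\{1,a\}$, in which a host holding a fraction $1-\delta$ of all packets recurrently falls below $\delta$ times its optimal throughput. This happens from all positive initial states outside a set of relative volume $\delta$. By contrast, time-averaged throughputs lose at most $\log a$ in utility per packet, and this bound is tight. For smooth utilities with negative second derivative and infinite slope at zero, we prove a dichotomy. If the route utilities differ by affine functions, the balancer has a strict Lyapunov function. Given any two utilities that do not, it can approximate every smooth vector field up to a constant change of speed, on networks with at most three links per route and three routes per link.

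**Key words.** Multipath routing, load balancing, weighted proportional fairness, throughput collapse, replicator dynamics.

**AMS subject classifications.** 68M10, 90B18, 37N40

## 1. Introduction

Consider a network in which route $r$ holds $n_r$ packets and link $j$ has capacity $C_j$. A standard model [12, 16] takes the route throughputs $\Lambda(n)$ to be the solution of

$$
\max_{\Lambda\ge0}\ \sum_{r\in\mathcal R} n_rU_r(\Lambda_r/n_r)\quad\text{subject to}\quad \sum_{r:\,j\in r}\Lambda_r\le C_j,\quad j\in\mathcal J. \tag{1.1}
$$

A host $s$ owns several routes and may divide its $w_s$ packets among them. One would like the hosts, using only their own observations, to reach the multipath proportionally fair optimum $\Gamma^*$, which solves

$$
\max_{\Lambda\ge0}\ \sum_{s\in\mathcal S}w_s\log\Gamma_s\quad\text{subject to}\quad \Gamma_s=\sum_{r\in s}\Lambda_r,\qquad \sum_{r:\,j\in r}\Lambda_r\le C_j. \tag{1.2}
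$$

Anselmi and Walton [3] proposed a simple rule for this purpose, the processor-sharing load balancer (PSLB). They formulated it for the general model (1.1), and proved that its fluid throughputs converge to $\Gamma^*$ when every $U_r$ is the logarithm.

Real networks do not treat all routes exactly alike. We therefore ask two questions. If the utilities are almost logarithmic, do the throughputs end up almost optimal? And for which utilities does PSLB retain a Lyapunov function on every network?

### 1.1. Related work

Besides [3], the closest work is that of Key, Massoulié and Towsley [13]. They show that selfish path selection maximizes welfare when congestion control has no round-trip-time bias, and that biased control can have inefficient equilibria. Heterogeneous congestion signals can produce multiple equilibria [19], and single-path rerouting based on prices can be unstable [20].

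The fluid model of PSLB is a replicator equation. In classical nonatomic routing games such equations converge because the game has a potential [15, 17]. Chaos has been found in these games for discrete updates with large steps [6], and Ghosh [8] constructs cycles of best-response dynamics among finitely many users who split their flow.

For games close to a potential game, Candogan, Ozdaglar and Parrilo [5] prove robustness bounds that deteriorate with the size of the game. Balcan, Blum and Mansour [4] show that small cost perturbations, chosen afresh by an adversary at each move, can accumulate into a large loss. Our collapse is also an accumulation of small losses, but it occurs in an autonomous system with a fixed bias.

Realizing arbitrary dynamics inside a restricted model is an idea of Smale [18]. It has been carried out for replicator dynamics with a freely chosen payoff matrix [2], and a related simulation approach yields chaos in autobidding [1]. Here the payoffs cannot be chosen freely, since they must all come from the single concave program (1.1). Our construction borrows the encoding of linear equations by flows, in the spirit of Itai [10], approximation by ridge functions [14], and the row-and-column addressing of magnetic-core memory [7].

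### 1.2. Our Contribution

Suppose that $U_r=a_r\log$ with $1\le a_r\le a$, and measure loss by the shortfall in the objective of (1.2) per packet. We determine the worst long-run loss over all networks.

| | $a=1$ | every $a>1$ |
|---|---|---|
| loss of the current throughputs | $0$, by [3] | $\infty$ (Theorem 4.3) |
| loss of the time-averaged throughputs | $0$ | $\log a$ (Theorem 4.4) |

We answer the second question with a dichotomy for the smooth utilities defined in Section 2. PSLB has a strict Lyapunov function on every network built from a family of utilities exactly when the members of the family differ by affine functions. Otherwise $d$ hosts with two routes each can approximate any smooth $d$-dimensional dynamics (Theorems 4.1 and 4.2).

These are worst-case statements about the fluid model. The networks are large, and their parameters span many orders of magnitude. The simulated dynamics run slowly, and the collapses may occupy a very small, though positive, fraction of time.

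Sections 2 and 3 describe the model. Section 4 states the results and Section 5 proves them. Three technical lemmas are proved in Section 6, after the references.

## 2. Multipath Utility Optimization

A *network* has finitely many links, routes and hosts. Each route uses a nonempty set of links and belongs to exactly one host. Host $s$ has a *window* $w_s>0$, and $W=\sum_sw_s$. A *state* is a strictly positive vector $n$ with $\sum_{r\in s}n_r=w_s$ for all $s$. The *even split* is the state $n_r=w_s/|s|$.

A utility is *admissible* if it is $C^\infty$ on $(0,\infty)$, with $U'>0$, $U''<0$ and $U'(0+)=\infty$. All utilities in this paper are admissible. The solution of (1.1) is then unique, positive and continuous in $n$.

Write $x_r=\Lambda_r/n_r$ for the rate per packet, which is the reciprocal of the delay on route $r$. A feasible $\Lambda$ solves (1.1) if and only if there are link prices $p_j\ge0$, vanishing on unsaturated links, such that

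$$
U_r'(x_r)=q_r:=\sum_{j\in r}p_j,\qquad r\in\mathcal R. \tag{2.1}
$$

### 2.1. Weighted Proportional Fairness

A network is *weighted proportionally fair* if $U_r=a_r\log$, so that $x_r=a_r/q_r$. The *loss* of a feasible throughput vector is

$$
G(\Gamma)=\sum_s\frac{w_s}{W}\log\frac{\Gamma_s^*}{\Gamma_s}.
$$

The first-order condition for (1.2) gives

$$
\sum_s w_s\Gamma_s/\Gamma_s^*\le W\qquad\text{for every feasible }\Gamma. \tag{2.2}
$$

To *rescale* such a network by $(\mu_1,\mu_2)$ is to multiply its windows by $\mu_1$ and its capacities by $\mu_2$. This multiplies flows by $\mu_2$, prices by $\mu_1/\mu_2$, and the rates $x_r$ by $\mu_2/\mu_1$.

## 3. Processor Sharing Load Balancing

Under PSLB, a completion on a route earns that route one more packet. The host compensates by withdrawing one of its packets, chosen uniformly at random.

### 3.1. Sources of bias

A link that gives its classes unequal weights, as in discriminatory processor sharing, produces the utilities $a_r\log x$. When $n_r$ counts TCP connections, a common model is $U_r(x)=-1/(T_r^2x)$, where $T_r$ is the round-trip time; see [13]. Both are cases of weighted $\alpha$-fairness [16], in which $U_r'(x)=a_rx^{-\alpha}$. Two such utilities with different weights never differ by an affine function.

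### 3.2. Differential Equation Model

We use the model of [3], in which (1.1) equilibrates between updates:

$$
\dot n_r=\Lambda_r(n)-\Gamma_s(n)\frac{n_r}{w_s}=n_r\Big(x_r-\frac{\Gamma_s}{w_s}\Big),\qquad r\in s. \tag{3.1}
$$

A *fluid solution* is any solution starting from a state. Since $\Gamma_s$ is bounded, fluid solutions stay positive and exist for all $t\ge0$. We do not need them to be unique.

A host with one route has no dynamics. For a host with two routes $s^+$ and $s^-$, let $z_s$ be the fraction of its packets on $s^+$. Then

$$
\dot z_s=z_s(1-z_s)(x_s^+-x_s^-). \tag{3.2}
$$

## 4. Main Results

### 4.1. General Utilities

The $C^k$ norm of a map is the supremum of the absolute values of its components and their partial derivatives up to order $k$.

**Theorem 4.1.** *Let $U,V$ be admissible utilities such that $U-V$ is not affine. Let $f:[0,1]^d\to\mathbb R^d$ be smooth, $k\ge1$ and $\theta>0$. There exist $\kappa>0$ and a network with the following properties.*

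*a) Hosts $1,\dots,d$ have window $1$ and two routes each, with utilities $U$ and $V$. Every other host has one route, with utility $U$.*

*b) Each route uses at most three links, and each link carries at most three routes.*

*c) The rates $x_s^\pm$ extend smoothly to $z\in[0,1]^d$, and*

$$
\big\|\kappa^{-1}(x^+-x^-)-f\big\|_{C^k([0,1]^d)}\le\theta .
$$

By (3.2), every smooth vector field on a compact subset of $(0,1)^d$ is therefore a $C^k$ limit of constant positive multiples of PSLB vector fields.

In these networks, call $z\in[0,1]^d$ a *Wardrop equilibrium* if no host has packets on a strictly slower route. Call an absolutely continuous path $z(t)$ *selfish* if $\dot z_s(x_s^+-x_s^-)\ge0$ for all $s$ and almost all $t$. This covers every balancer that never moves packets to a slower route, whatever its speed or memory.

**Theorem 4.2.** *Let $\mathcal U$ be a family of admissible utilities, and consider the networks whose utilities belong to $\mathcal U$.*

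*a) If all members of $\mathcal U$ differ by affine functions, then every such network has a function whose derivative along (3.1) is positive at every nonstationary state. In particular, every periodic fluid solution is constant.*

*b) Otherwise, each of the following occurs in some such network.*

- *(i) Two hosts have two routes, the others have one, and there are at least $N$ attracting periodic orbits, for any prescribed $N$.*
- *(ii) Three hosts have two routes, the others have one, and the flow contains a suspended horseshoe.*
- *(iii) For any prescribed $\rho\in(0,1/4)$, the state space is the square, and all Wardrop equilibria lie within sup-distance $\rho/2$ of its centre. No selfish path starting at distance at least $\rho$ from the centre ever comes closer than $\rho$.*

Part a) is the familiar potential argument (compare [13, 17]). We include it to show that the hypothesis of Theorem 4.1 cannot be weakened. Part b)(iii) is in the spirit of the impossibility theorem of Hart and Mas-Colell [9], with selfishness in place of their restriction on information.

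### 4.2. Weighted Proportional Fairness

The rate differences in Theorem 4.1 are small, so one might hope that the resulting motion is harmless. The next theorem shows that it can remove almost all the throughput of a host holding almost all the packets.

**Theorem 4.3.** *Let $a>1$ and $0<\delta<1/2$. There is a weighted proportionally fair network with weights in $\{1,a\}$, and a host $s_0$ in it, such that:*

*a) $w_{s_0}\ge(1-\delta)W$, and every route of $s_0$ has weight $1$;*

*b) every fluid solution starting outside an exceptional set satisfies*

$$
\Gamma_{s_0}(t)\le\delta\,\Gamma^*_{s_0}\qquad\text{and}\qquad G(\Gamma(t))\ge(1-\delta)\log(1/\delta)-1
$$

*on a set of times of positive lower density. The exceptional set has relative volume at most $\delta$ and does not contain the even split.*

A guarantee does survive for the averages $\bar\Gamma(T)=T^{-1}\int_0^T\Gamma(t)\,dt$.

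**Theorem 4.4.** *In a weighted proportionally fair network with weights in $[1,a]$, every fluid solution satisfies*

$$
\limsup_{T\to\infty}G(\bar\Gamma(T))\le\log a .
$$

*No smaller constant is valid for all such networks.*

## 5. Proofs of Main Results

### 5.1. Proof of Theorem 4.1 and Theorem 4.2

We first show that single-route hosts can compute affine functions of given flows and return prescribed prices.

**Lemma 5.1.** *Let $\Omega\subset\mathbb R^{2d}$ be a convex body, $q^0\in(0,\infty)^{2d}$, $k\ge1$ and $\tau>0$. For $i$ in a finite set, let $\nu_i>0$ and $\bar\ell_i\ge0$, and let $A_i$ be an affine function with dyadic rational gradient such that $A_i>\bar\ell_i$ on $\Omega$.*

*There is a network with at most three links per route and three routes per link, consisting of $2d$ **source routes** and of single-route hosts with utility $U$. Each source route uses one link, its **source link**. For each $i$, one of the hosts, **terminal** $i$, has window $\nu_i$ and uses one link, its **port**.*

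*Suppose that the source routes carry flows $\lambda\in\Omega$ and that port $i$ carries an external load $\ell_i\in[0,\bar\ell_i]$. Then there are positive flows on the other routes, and prices on the links, such that:*

*a) every link is saturated, and terminal $i$ has flow $A_i(\lambda)-\ell_i$;*

*b) all non-source routes satisfy (2.1), and all non-source links have positive prices;*

*c) the vector of source-link prices is*

$$
q^0-\sum_iU'\Big(\frac{A_i(\lambda)-\ell_i}{\nu_i}\Big)\nabla A_i+e(\lambda),\qquad \|e\|_{C^k(\Omega)}\le\tau. \tag{5.1}
$$

*Proof.* We attach a linear form $\sigma_b(\lambda)$ to every route $b$, so that the forms on each link sum to zero. The source routes receive the coordinate forms. The network is built with two operations.

- (N) Take one or two existing routes, and add a link carrying them and one new route. The new form is minus the sum of the old ones.
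- (H) Take an existing route $b$. Add routes $b_1,b_2,b_3$ and three links, carrying $\{b,b_1,b_3\}$, $\{b_1,b_2\}$ and $\{b_2,b_3\}$. Then $\sigma_{b_2}=\sigma_b/2$ and $\sigma_{b_1}=\sigma_{b_3}=-\sigma_b/2$.

Within the limit of three links, a route created by (N) can feed two later operations, and a route created by (H) can feed one. Forms can thus be copied, negated, added and halved, and so every dyadic form can be produced.

Apply (N) once to each source route, creating its source link. Build the required forms, and create terminal $i$ and its port by a final (N), so that its form is $A_i-A_i(0)$. Call the remaining routes *wires* and the remaining links *inner*. By inserting pairs of (N), we arrange that each wire uses an inner link and each link carries a wire.

Let $B_0$ and $B$ be the link–route incidence matrices of the source routes and of the other routes. The matrix $B$ is square and block triangular, with a diagonal block of determinant $1$ for each (N) and $\pm2$ for each (H). It is therefore invertible, and $\sigma=-B^{-1}B_0\lambda$.

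Let $p^0$ equal $q^0$ on the source links, $0$ on the ports, and a constant $P$ on the inner links. Let the vector $t$ have entry $U'((A_i(\lambda)-\ell_i)/\nu_i)$ at terminal $i$ and $0$ at each wire. It is bounded uniformly in $\lambda$ and $\ell$. Choose $P>1+\sup\|B^{-\top}t\|_\infty$ so large that $[P,\infty)$ lies in the range of $U'$. For each wire $b$, define $\hat x_b$ by $U'(\hat x_b)=\sum_{j\in b}p^0_j$.

Give each wire $b$ the window $M$ and the flow $M\hat x_b+\sigma_b(\lambda)$. Let the capacity of a link be the sum of the constants $M\hat x_b$ and $A_i(0)$ over the wires and terminals that use it. For large $M$ these flows and capacities are positive, and a) holds.

Let $t^M$ have entry $U'(\hat x_b+\sigma_b(\lambda)/M)-U'(\hat x_b)$ at wire $b$ and $0$ at each terminal. It is $O(1/M)$ in $C^k(\Omega)$. The prices

$$
p=p^0+B^{-\top}(t+t^M)
$$

satisfy (2.1) on all non-source routes. The inner prices are positive for large $M$. The price of a port is the marginal utility of its terminal, so it is also positive. Finally, the source-link prices are $B_0^\top p=q^0+(B^{-1}B_0)^\top(t+t^M)$. Row $b$ of $B^{-1}B_0$ is $-\nabla\sigma_b$, which gives c) for large $M$. $\square$

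**Lemma 5.2.** *The functions $U'(\phi(z))$, with $\phi$ affine and positive on $[0,1]^d$, span a dense subspace of $C^k([0,1]^d)$.*

The proof is in Section 6.

The main term of (5.1) is a gradient, which might seem to rule out rotation. Bias removes this obstacle. Since $U-V$ is not affine, we can fix $x_0>0$ at which $u=-U''(x_0)$ and $v=-V''(x_0)$ differ. Put

$$
c=\frac1u-\frac1v\ne0,\qquad x^0=(x_0,\dots,x_0),\qquad q^0=\big(U'(x_0),V'(x_0)\big)_{s\le d}.
$$

The flows of the $d$ hosts are $\lambda(z,x)=(z_sx_s^+,(1-z_s)x_s^-)_{s\le d}$. Introduce the affine coordinates

$$
\zeta_s(\lambda)=\frac{u\lambda_s^++v\lambda_s^--vx_0}{(u-v)x_0},\qquad y_s(\lambda)=\lambda_s^++\lambda_s^--x_0 .
$$

At $\lambda(z,x^0)$ we have $\zeta=z$ and $y=0$. A price change in the direction $\nabla\zeta_s$ alters $x_s^+$ and $x_s^-$ equally, to first order. The network can thus read $z_s$ through $\zeta_s$ without moving it, and move it separately through $y_s$.

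Let $\Omega$ be a compact convex neighbourhood of $\{\lambda(z,x^0):z\in[0,1]^d\}$.

**Lemma 5.3.** *Suppose that*

$$
Q=q^0+\varepsilon\sum_s(\alpha_s\nabla\zeta_s+\beta_s\nabla y_s)+\varepsilon^2Z,
$$

*where $\alpha,\beta,Z$ are smooth, with $C^{k+1}(\Omega)$ norms at most $C$. For small $\varepsilon>0$, the equations*

$$
\big(U'(x_s^+),V'(x_s^-)\big)_{s\le d}=Q(\lambda(z,x))
$$

*have a smooth solution $x(z)=x^0+O(\varepsilon)$, and*

$$
x_s^+-x_s^-=-c\varepsilon\,\beta_s(\lambda(z,x^0))+O(\varepsilon^2)\quad\text{in }C^k([0,1]^d).
$$

*The constants and the threshold for $\varepsilon$ depend on $\alpha,\beta,Z$ only through $C$.*

The proof is in Section 6.

*Proof of Theorem 4.1.* By Lemma 5.2 there are finitely many positive affine functions $\phi_i$, reals $\gamma_i$ and indices $s(i)$ such that

$$
\tilde f_s(z)=\sum_{i:\,s(i)=s}\gamma_iU'(\phi_i(z))
$$

satisfies $\|\tilde f-\operatorname{sign}(c)f\|_{C^k}\le\theta/2$. Put $L_i=\phi_i\circ\zeta+\gamma_iy_{s(i)}$, and take $\Omega$ so small that every $L_i$ is positive on it.

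For small $\varepsilon$, choose affine functions $L_i^\varepsilon$ within $\varepsilon$ of $L_i$ in $C^1(\Omega)$ such that $\varepsilon\nabla L_i^\varepsilon$ is dyadic. Apply Lemma 5.1 with $A_i=\varepsilon L_i^\varepsilon$, $\nu_i=\varepsilon$, no external loads, $\tau=\varepsilon^2$, and $k+1$ in place of $k$. Let the source routes be the routes $s^\pm$. Their prices are

$$
Q=q^0-\varepsilon\sum_iU'(L_i)\nabla L_i+O(\varepsilon^2)\quad\text{in }C^{k+1}(\Omega).
$$

Each $\nabla L_i$ is $\gamma_i\nabla y_{s(i)}$ plus a combination of the vectors $\nabla\zeta_s$. Hence Lemma 5.3 applies, with $\beta_s(\lambda(z,x^0))=-\tilde f_s(z)$.

At $\lambda=\lambda(z,x(z))$, all links are saturated, all prices are positive, and (2.1) holds on every route. These flows therefore solve (1.1) for each $z\in(0,1)^d$. Since $x^+-x^-=c\varepsilon\tilde f+O(\varepsilon^2)$ in $C^k$, the theorem follows with $\kappa=|c|\varepsilon$ for every sufficiently small $\varepsilon$. $\square$

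*Proof of Theorem 4.2.* a) Adding constants to the utilities does not change $\Lambda(n)$, so we may assume that they differ by linear functions. Then $h(x)=U_r(x)-xU_r'(x)$ is independent of $r$ and strictly increasing. Let $\Phi(n)$ be the optimal value of (1.1). The envelope theorem gives $\partial\Phi/\partial n_r=h(x_r)$, and so

$$
\frac{d\Phi}{dt}=\sum_s\frac1{2w_s}\sum_{r,r'\in s}n_rn_{r'}(x_r-x_{r'})\big(h(x_r)-h(x_{r'})\big).
$$

This is positive unless the state is stationary.

b) Hyperbolic attracting periodic orbits and suspended horseshoes persist under $C^1$-small perturbations of a vector field [11]. Take a smooth field $F$ compactly supported in $(0,1)^2$ with $N$ such orbits, or one compactly supported in $(0,1)^3$ with a suspended horseshoe. Theorem 4.1 with $f_s=F_s/(z_s(1-z_s))$ gives (i) and (ii).

For (iii), let $\xi=z-(\frac12,\frac12)$. Choose a smooth $\chi$ equal to $2$ where $\|\xi\|_\infty\le1/4$ and to $-2$ on the boundary of the square. Apply Theorem 4.1 with

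$$
f=(\chi\xi_1-\xi_2,\ \chi\xi_2+\xi_1),\qquad\theta=\rho/4 .
$$

If $|\xi_s|=1/2$, then $\operatorname{sign}(\xi_s)f_s\le-1/2$, so no equilibrium lies on the boundary. At an interior equilibrium, $\|\xi\|_2\le\|f\|_2\le\sqrt2\,\theta<\rho/2$.

If $\rho/2\le|\xi_s|=\|\xi\|_\infty\le1/4$, then $\operatorname{sign}(\xi_s)f_s\ge|\xi_s|>\theta$, so $x_s^+-x_s^-$ has the sign of $\xi_s$. Along a selfish path, $\|\xi\|_\infty$ thus has nonnegative derivative at almost every time at which it lies in $[\rho/2,1/4]$. It cannot cross $\rho$ downwards. $\square$

### 5.2. Proof of Theorem 4.3 and Theorem 4.4

The large host will use $m^2$ servers. We obstruct them one at a time, each for long enough that its route has not recovered when the last obstruction ends. The difficulty is to do this with $o(m^2)$ packets. Theorem 4.1 provides a clock for the schedule but gives no bound on its window. We therefore shrink the clock, amplify its outputs at a bounded cost per output, and address the $m^2$ servers with only $2m$ outputs.

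In this subsection $U=\log$, $V=a\log$ and $x_0=1$, so $c=1-1/a>0$. Fix $H\ge5$ and put $R=40H$. A *signal with unit $p_0$* is a price in $[0,3Hp_0]$. It is *low* if it is at most $p_0$, and *high* if it is at least $Hp_0$.

**Lemma 5.4.** *Let $f:[0,1]^d\to\mathbb R^d$ be continuous and $\theta>0$. For every sufficiently small $\varepsilon$ there is a network, called a **module**, with hosts as in Theorem 4.1a). Each host $s\le d$ has an associated **output link**, and the capacity constraints imply $\Gamma_s\le2$.*

*Suppose that a toll $\varepsilon\pi_s$, with $\pi_s\in[0,3H]$, is added to the price of both routes of each host $s\le d$. Suppose also that each output link carries an external load in $[0,8]$. Then:*

*a) $\big|(x_s^+-x_s^-)/(c\varepsilon)-f_s(z)+\pi_s\big|\le\theta$;*

*b) the price of output link $s$ is a signal with unit $\varepsilon/2$, which is low if $z_s\ge1/2$ and high if $z_s\le1/R$.*

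*Proof.* Approximate $f$ uniformly by a smooth map, and repeat the proof of Theorem 4.1 with one more terminal for each $s$. This terminal has window $9H\varepsilon$ and $\bar\ell=8$. Its affine function has dyadic gradient and lies within $\varepsilon$ of $16+R\zeta_s$ in $C^1(\Omega)$. Take $\Omega$ so small that $R\zeta_s\ge-1$ on it. The port of this terminal is the output link.

In (5.1) the new terminal contributes a bounded multiple of $\varepsilon\nabla\zeta_s$, up to $O(\varepsilon^2)$, so it leaves $\beta$ unchanged. The toll adds $\varepsilon\pi_s\nabla y_s$ to the route prices, and hence adds $\pi_s$ to $\beta_s$. The source-link prices remain $q^0+O(\varepsilon)>0$. Lemma 5.3 now gives a), uniformly in the tolls and loads.

Under an external load $\ell$, the output price divided by $\varepsilon/2$ is

$$
\frac{18H}{16+Rz_s-\ell}+O(\varepsilon).
$$

The fraction is always at most $9H/4$. It is less than $9/10$ if $z_s\ge1/2$, and at least $18H/17$ if $z_s\le1/R$. This gives b).

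Finally, pass both routes of $s$ through a new link of capacity $2$. Under the stated tolls and loads it is unsaturated, since $\Gamma_s=1+O(\varepsilon)$. $\square$

We *connect* two modules by passing both routes of a host of the second through an output link of the first. The price of that link is then a toll for the second module, and the throughput of that host is an external load for the first.

The optimality conditions of the combined network restrict to those of each module with these tolls and loads. The module's own problem is strictly concave, so its flows are the ones found above. So are its output prices, which are the marginal utilities of terminals. Lemma 5.4 thus remains valid inside a larger network whenever the tolls and loads are in range.

Fix a continuous nonincreasing function $g$ on $[0,1]$ that equals $3H+2$ on $[0,1/(2R)]$, equals $3$ on $[1/R,1/2]$, and equals $-2$ on $[3/4,1]$. Put $T_0=\log(6R)$.

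**Lemma 5.5.** *Suppose that $z(t)\in(0,1)$ satisfies*

$$
\dot z=\kappa z(1-z)\big(g(z)-\pi(t)+e(t)\big),\qquad 0\le\pi\le3H,\quad|e|\le1 .
$$

*For all sufficiently large $t_1$ and all $t_2>t_1$, the following hold. If $\pi\le1$ on $[t_1,t_2]$, then $z\ge1/2$ on $[t_1+T_0/\kappa,t_2]$. If $\pi\ge H$ on $[t_1,t_2]$, then $z\le1/R$ on $[t_1+T_0/\kappa,t_2]$.*

The proof is in Section 6. The point of the next lemma is that $W_0$ does not depend on the schedule.

**Lemma 5.6.** *There is a constant $W_0=W_0(a,H)$ with the following property. Let $S_1,\dots,S_K\subset\{1,\dots,N\}$ and $\mu,\delta,T>0$. There is a network with weights in $\{1,a\}$, total window at most $W_0N+1$, and $N$ distinguished links, called **gates**, that behaves as follows.*

*Join it to any network whose routes meet it only in the gates, and whose capacities limit the added load on each gate to $4$. Outside a set of initial states of relative volume at most $\delta$, not containing the even split, every fluid solution has infinitely many **rounds**. A round consists of successive disjoint time intervals $I_1,\dots,I_{K+1}$, and:*

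*a) during $I_j$, $j\le K$, the gates in $S_j$ have price at most $1$ and the other gates have price at least $H$;*

*b) for $j\le K$, we have $|I_j|\ge T$, and the time from the end of $I_j$ to the end of $I_{K+1}$ is at most $\mu|I_j|$;*

*c) the union of the intervals $I_{K+1}$ over all rounds has positive lower density.*

*Proof.* **Step 1: amplifiers.** Fix a module with $d=1$, $f=g$ and $\theta=1$. Its parameter $\varepsilon$ and its total window $W_A$ depend only on $a$ and $H$. By Lemmas 5.4 and 5.5, after an initial transient, it turns a low or high toll with unit $\varepsilon$ into a low or high output, respectively, with unit $\varepsilon/2$. The delay is at most $T_0/(c\varepsilon)$.

Connect $D$ copies in a chain, rescaling copy $i=0,\dots,D-1$ by $(2^i,4^i)$. Copy $i$ has input unit $2^{-i}\varepsilon$ and output unit $2^{-i-1}\varepsilon$. Its output tolerates a load of $8\cdot4^i$, and the next copy sends at most $2\cdot4^{i+1}$. The copies are therefore compatible.

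The delay of copy $i$ is at most $2^{-i}T_0/(c\varepsilon)$. Thus the chain has delay at most $2T_0/(c\varepsilon)$ for every $D$, and its total window is less than $2^DW_A$.

**Step 2: a rotation.** On the square, put $\xi=(z_1-\frac13,z_2-\frac13)$ and

$$
E=\sum_{s=1,2}\Big(\frac13\log\frac1{3z_s}+\frac23\log\frac{2}{3(1-z_s)}\Big),\qquad\chi=\tanh(1-E).
$$

The function $\chi$ extends continuously to the boundary with value $-1$. Let $F=(\chi\xi_1-\xi_2,\ \chi\xi_2+\xi_1)$, and consider

$$
\dot z_s=\rho_s(F_s+e_s),\qquad\rho_s=z_s(1-z_s),\qquad|e_s|\le\theta_0. \tag{5.2}
$$

Since $\partial E/\partial z_s=\xi_s/\rho_s$, we obtain

$$
\dot E=\chi|\xi|^2+\xi\cdot e,\qquad
\frac{d}{dt}\arg\xi=\frac{\rho_2\xi_1^2+\rho_1\xi_2^2+\chi(\rho_2-\rho_1)\xi_1\xi_2}{|\xi|^2}+O\Big(\frac{\theta_0}{|\xi|}\Big).
$$

Choose $\gamma\in(0,1/2)$ so small that the fraction is positive on the compact annulus $\mathcal A=\{|E-1|\le\gamma\}$. Choose $E_0\in(0,1/2)$ so that $\{E<E_0\}$ has area at most $\delta$ and excludes $(\frac12,\frac12)$. The condition $E<E_0$ defines the exceptional initial states.

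For small $\theta_0$, the derivative $\dot E$ is bounded below by a positive constant on $\{E_0\le E\le1-\gamma\}$, and above by a negative constant on $\{E\ge1+\gamma\}$. Every nonexceptional solution of (5.2) then enters $\mathcal A$ and stays there. After decreasing $\theta_0$ if necessary, its angular velocity in $\mathcal A$ lies in a fixed interval $[b_1,b_2]$ with $b_1>0$.

**Step 3: the clock.** Choose disjoint closed arcs $J_1,\dots,J_{K+1}$ of positive length, in counterclockwise order. We require that for $j\le K$ the angle from the end of $J_j$ to the end of $J_{K+1}$ be at most $\mu b_1|J_j|/(2b_2)$. Such arcs can be chosen backwards on a line and then shrunk to fit on the circle. Choose $\omega>0$ so that $|J_j|/(\omega b_2)\ge6T_0$ for all $j$.

For $i\le N$, take a continuous function $\hat\pi_i:[0,1]^2\to[0,H]$ with the following values at the points of $\mathcal A$ with angle in $J_j$, $j\le K$: it equals $0$ if $i\in S_j$, and $H$ otherwise.

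The *clock* is a module with $d=N+2$, no tolls, tolerance $\min(1,\omega\theta_0)$, parameter $\varepsilon'\le\varepsilon$, and

$$
(f_1,f_2)=\omega F,\qquad f_{i+2}=g(z_{i+2})-\hat\pi_i(z_1,z_2).
$$

Rescale it by $(2\varepsilon/\varepsilon',1)$. Its outputs now have unit $\varepsilon$, and its speed factor is $\kappa=c\varepsilon'^2/(2\varepsilon)\le c\varepsilon$. Its first two hosts follow (5.2), with the right side multiplied by $\kappa\omega$.

Connect output $i+2$ of the clock to its own chain, and let gate $i$ be the last output of that chain. The capacity constraints keep the loads between modules in range. Provided that the gate loads are in range, which Step 4 ensures, all tolls are in range by induction from the clock. The total delay from $\hat\pi_i$ to gate $i$ is at most

$$
T_0/\kappa+2T_0/(c\varepsilon)\le3T_0/\kappa .
$$

Consider a revolution after all transients. Crossing $J_j$ takes time at least $|J_j|/(\kappa\omega b_2)\ge6T_0/\kappa$. For $j\le K$, let $I_j$ be the second half of this time interval, and let $I_{K+1}$ be the whole crossing of $J_{K+1}$. During $I_j$, the gates in $S_j$ are low and the others are high.

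The time from the end of $I_j$ to the end of $I_{K+1}$ is at most

$$
\frac{\mu b_1|J_j|}{2b_2}\cdot\frac1{\kappa\omega b_1}\le\mu|I_j| .
$$

Moreover, $I_{K+1}$ occupies at least the fraction $b_1|J_{K+1}|/(2\pi b_2)$ of the revolution, and revolutions have bounded duration. This gives c).

**Step 4: shrinking.** The clock was chosen independently of $D$. Rescale the entire construction by $(2^{1-D}/\varepsilon,\ 2\cdot4^{-D})$. Prices and durations are multiplied by $2^D/\varepsilon$. The gates now have unit $1$ and tolerate a load of $4$, which gives a).

Each chain now has window at most $W_0:=2W_A/\varepsilon$. For large $D$, the clock has window at most $1$ and every $|I_j|$ is at least $T$. $\square$

*Proof of Theorem 4.3.* Put $\eta=\delta/4$, $H=12/\eta$ and $K=m^2$. For each cell $j$ of an $m\times m$ array, create a *server* of capacity $1$ and a *crossing link* of capacity $7$. Add the following hosts, all with weight $1$.

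- The host $s_0$ has window $K$. Its route $j$ uses server $j$ and crossing link $j$. It has one further route, on a private link of capacity $\eta K$.
- Each server carries a single-route host with window $\eta$ that uses no other link.
- Each row and each column has a single-route host, called a *line*, with window $H$. A line uses the $m$ crossing links of its row or column, a private link of capacity $4$, and its own gate.

Number the cells $1,\dots,K$. The gates come from Lemma 5.6 with $N=2m$, with $S_j$ consisting of the row and the column of cell $j$, and with

$$
\mu=\eta^2/4,\qquad T=(4/\eta)\log(K/\eta^2).
$$

Since $W_0$ does not depend on $m$, we can take $m$ so large that

$$
W\le K+\eta K+2m(H+W_0)+1\le(1+2\eta)K .
$$

This proves a). It is feasible to give $s_0$ the throughput $K$, so (2.2) yields

$$
\Gamma^*_{s_0}\ge K^2/W\ge K/2. \tag{5.3}
$$

Write $n_j$ and $x_j$ for the quantities on route $j$ of $s_0$. The small host on server $j$ has flow at most $1$, so the price of that server is at least $\eta$. Hence $x_j\le1/\eta$. The private route of $s_0$ saturates its link, so $\Gamma_{s_0}/K\ge\eta$. By (3.1), at all times,

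$$
\frac{d}{dt}\log n_j\le x_j-\eta\le\frac1\eta. \tag{5.4}
$$

Now consider a time in $I_j$. Every line outside $S_j$ pays a price of at least $H$, so its flow is at most $1$. A crossing link other than $j$ carries at most one line of $S_j$. Its load is therefore at most $4+1+1<7$, and its price is zero.

The two lines of $S_j$ share crossing link $j$, so one of them has flow at most $7/2$. The private link of that line is unsaturated, and its route price is at least $H/4$. Its gate accounts for at most $1$ of this. Crossing link $j$ thus has price at least $H/4-1\ge2/\eta$. It follows that $x_j\le\eta/2$, and

$$
\frac{d}{dt}\log n_j\le-\frac\eta2\qquad\text{on }I_j. \tag{5.5}
$$

We always have $n_j\le K$. Combining (5.4), (5.5) and Lemma 5.6b), we find that throughout $I_{K+1}$, for every $j\le K$,

$$
\log n_j\le\log K-\frac\eta2|I_j|+\frac\mu\eta|I_j|\le\log K-\frac{\eta T}4=\log\eta^2 .
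$$

Each of these $K$ routes then has throughput $n_jx_j\le\eta$. Adding the private route and using (5.3) gives

$$
\Gamma_{s_0}\le2\eta K\le\delta\,\Gamma_{s_0}^* .
$$

It remains to bound what the other hosts can gain. With $W'=W-K$, Jensen's inequality and (2.2) give

$$
\sum_{s\ne s_0}w_s\log\frac{\Gamma_s}{\Gamma_s^*}\le W'\log\frac W{W'}\le W .
$$

Hence $G(\Gamma)\ge(1-\delta)\log(1/\delta)-1$ on $I_{K+1}$. Lemma 5.6c) completes the proof. $\square$

*Proof of Theorem 4.4.* Let $\Lambda^*$ solve (1.2). At every time, (2.1) and complementary slackness give

$$
\sum_r\frac{\Lambda_r^*}{x_r}\le\sum_r\Lambda_r^*q_r\le\sum_jp_jC_j=\sum_r\Lambda_rq_r=\sum_ra_rn_r\le aW. \tag{5.6}
$$

Let $b=\max_s\max_{r\in s}\log(w_s/n_r(0))$. Integrating the equation for $\log n_r$ shows that the average of $x_r$ over $[0,T]$ is at most $\bar\Gamma_s/w_s+b/T$. Averaging (5.6) and using the convexity of $1/x$, we obtain

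$$
\sum_s\frac{w_s}{W}\,\frac{\Gamma_s^*}{\bar\Gamma_s+bw_s/T}\le a .
$$

In particular, each $\bar\Gamma_s$ is bounded away from zero for large $T$. The upper bound follows from the concavity of the logarithm.

For tightness, we use a symmetric example of the kind of inefficiency identified in [13]. Let $a>1$, and choose integers $\ell<N<a\ell$. Place $N$ links of capacity $1$ on a ring, and take $N$ hosts with window $1$. Host $i$ has a short route of weight $1$ through the $\ell$ consecutive links starting at $i$, and a long route of weight $a$ through all the links.

At symmetric states, (2.1) holds with equal link prices, so the long route has $a\ell/N>1$ times the per-packet rate of the short one. The symmetric fluid solution therefore converges to the long routes, and $\Gamma_s\to1/N$. Since $\Gamma_s^*=1/\ell$, the loss tends to $\log(N/\ell)$, which can be arbitrarily close to $\log a$. $\square$

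## 6. Proof of Additional Lemmas

*Proof of Lemma 5.2.* We follow the argument of [14]. Let $b>0$ and let $\iota$ be a multi-index. The finite difference quotients of $U'(b+t\cdot z)$ with respect to $t$ at $t=0$, with small steps, belong to the span. Those of order $\iota$ converge in $C^k([0,1]^d)$ to $z^\iota U^{(|\iota|+1)}(b)$.

Since $U'(0+)=\infty$, the function $U'$ is not a polynomial, so we can choose $b$ with $U^{(|\iota|+1)}(b)\ne0$. The closure of the span thus contains every polynomial, and polynomials are dense in $C^k([0,1]^d)$. $\square$

*Proof of Lemma 5.3.* Let $\psi$ be the smooth inverse of $x\mapsto(U'(x_s^+),V'(x_s^-))_{s\le d}$ near $q^0$. The matrix $D\psi(q^0)$ is diagonal, with entries $-1/u$ and $-1/v$ for each host. Put $Y=\sum_s(\alpha_s\nabla\zeta_s+\beta_s\nabla y_s)$ and $x=x^0+\varepsilon\xi$. The equations become

$$
\xi=\varepsilon^{-1}\big[\psi\big(Q(\lambda(z,x^0+\varepsilon\xi))\big)-x^0\big].
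$$

Let $\xi^0(z)=D\psi(q^0)\,Y(\lambda(z,x^0))$, and restrict $\xi$ to the closed ball of radius $1+\sup|\xi^0|$. For small $\varepsilon$, the argument of $Q$ lies in $\Omega$. By Taylor's formula, the right side equals $\xi^0(z)+\varepsilon\Psi(z,\xi)$, where the $C^k$ norm of $\Psi$ is bounded in terms of $C$, uniformly in $\varepsilon$.

For small $\varepsilon$ this map is a contraction of the ball. Its fixed point $\xi(z)$ is smooth by the implicit function theorem. Repeated differentiation of $\xi=\xi^0+\varepsilon\Psi(z,\xi)$ bounds $\xi$ in $C^k$, and the same identity then gives $\xi-\xi^0=O(\varepsilon)$ in $C^k$.

The two nonzero entries of $\nabla\zeta_s$ are proportional to $(u,v)$, so $\alpha_s$ contributes equally to the components $s^+$ and $s^-$ of $\xi^0$. The two nonzero entries of $\nabla y_s$ are $(1,1)$. The difference of these components is therefore $-(1/u-1/v)\beta_s=-c\beta_s$. $\square$

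*Proof of Lemma 5.5.* The variable $X=\log(z/(1-z))$ satisfies $\dot X=\kappa(g(z)-\pi+e)$. Thus $\dot X\ge\kappa$ when $z\le1/(2R)$, and $\dot X\le-\kappa$ when $z\ge3/4$. After a finite time, $z$ remains in $[1/(2R),3/4]$, an interval whose length in the variable $X$ is less than $T_0$.

If $\pi\le1$ and $z\le1/2$, then $\dot X\ge\kappa(3-1-1)=\kappa$. If $\pi\ge H\ge5$ and $z\ge1/R$, then $\dot X\le\kappa(3-5+1)=-\kappa$. In each case $z$ reaches the required region within time $T_0/\kappa$, and stays there while the condition on $\pi$ holds. $\square$
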